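\documentclass[11pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On norm retrieval by hyperplanes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tran and Huynh proved that a basis of unit vectors for $\mathbb{R}^N$ is orthonormal whenever the hyperplanes orthogonal to its elements do norm retrieval. We give a proof that needs no lemma and consists of one application of the intermediate value theorem. The same argument classifies norm retrieval by proper subspaces with linearly independent orthogonal complements, in both the real and the complex case. The classification of two proper subspaces doing norm retrieval follows at once.
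\end{abstract}
\maketitle

\section{Introduction and Preliminaries}

A frame for a finite-dimensional Hilbert space is a spanning family, so every vector is determined by its inner products with the frame. Balan, Casazza, and Edidin \cite{BCE} asked when the absolute values of these inner products determine the vector up to a unimodular factor. This is the phase retrieval problem for frames. Its analogue for norms of orthogonal projections was studied in \cite{CCPW, E}. Bahmanpour et al.\ \cite{BCC} then introduced a weaker property, in which only the length of the vector is to be recovered.

Throughout, $\mathcal{H}^N$ stands for $\mathbb{R}^N$ or $\mathbb{C}^N$, $\{e_i\}_{i=1}^N$ is its canonical basis, and $[M]=\{1,\ldots,M\}$.

\begin{definition}
Subspaces $\{W_i\}_{i=1}^M$ of $\mathcal{H}^N$, or their orthogonal projections $\{P_i\}_{i=1}^M$, do \emph{norm retrieval} if $\|u\|=\|v\|$ whenever $u,v\in\mathcal{H}^N$ and
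\[
\|P_iu\|=\|P_iv\| \quad\text{for all } i\in[M].
\]
\end{definition}

To disprove norm retrieval, it is enough to find $x,y$ such that
\begin{equation}\label{fail}
\re\langle x,y\rangle\neq0
\quad\text{and}\quad
\re\langle P_ix,P_iy\rangle=0 \ \text{ for all } i\in[M].
\end{equation}
Indeed, expanding the squared norms then gives $\|P_i(x+y)\|=\|P_i(x-y)\|$ for all $i$, but $\|x+y\|\neq\|x-y\|$. This use of sums and differences is standard; see \cite{BCE, E} and, for norm retrieval, Casazza and Cheng \cite[Theorem 8.2]{CC}.

The purpose of this paper is to simplify the proof of the main theorem of Tran and Huynh \cite{TH}, on norm retrieval by $N$ hyperplanes in $\mathbb{R}^N$. Section 2 contains the complete proof. In Section 3, we carry the argument over to subspaces, and we discuss two further results of \cite{TH}, on pairs of subspaces and on non-density. None of our proofs depends on a cited result.

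\section{Norm retrieval by hyperplanes}

For $N\geq2$, Casazza, Ghoreishi, Jose, and Tremain showed that the hyperplanes orthogonal to an orthonormal basis of $\mathbb{R}^N$ do norm retrieval, while $N-1$ hyperplanes with independent normals never do \cite[Propositions 3.5 and 3.8]{Ca}. The case of $N$ independent normals is settled by the next theorem. We prove it by looking for a solution of \eqref{fail} among pairs $x,y$ whose inner products with each normal are reciprocal.

\begin{theorem}[{\cite[Theorem 2.4]{TH}}]\label{main}
Let $\{\varphi_i\}_{i=1}^N$ be linearly independent unit vectors in $\mathbb{R}^N$. If $\{\varphi_i^\perp\}_{i=1}^N$ does norm retrieval, then $\{\varphi_i\}_{i=1}^N$ is an orthonormal basis.
\end{theorem}

\begin{proof}
Let $\{\psi_i\}_{i=1}^N$ be the dual basis, so that $\langle\psi_j,\varphi_i\rangle=\delta_{ij}$. If it is orthogonal, then $\varphi_i=\psi_i/\|\psi_i\|^2$ and we are done. Otherwise, after reordering and possibly changing the signs of $\varphi_1$ and $\psi_1$, we have $\langle\psi_1,\psi_2\rangle<0$. For $t\geq1$, put
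\[
x=t\psi_1+t^{-1}\psi_2+\sum_{j\geq3}\psi_j,
\qquad
y=t^{-1}\psi_1+t\psi_2+\sum_{j\geq3}\psi_j.
\]
For every $i\in[N]$, the orthogonal projection $P_i$ onto $\varphi_i^\perp$ satisfies
\[
\langle P_ix,P_iy\rangle
=\langle x,y\rangle-\langle x,\varphi_i\rangle\langle y,\varphi_i\rangle
=\langle x,y\rangle-1.
\]
This common value is non-negative at $t=1$, where $x=y$. As $t\to\infty$, it equals $t^2\langle\psi_1,\psi_2\rangle+O(t)$ and so tends to $-\infty$. Hence it vanishes for some $t$. For this $t$ we have $\langle x,y\rangle=1$ and $P_ix\perp P_iy$ for all $i$. Thus \eqref{fail} holds, contradicting norm retrieval.
\end{proof}

\begin{remark}
The only earlier proof known to us is the one in \cite{TH}. It first shows, by a rescaling lemma, that all solutions of the systems $\langle x,\varphi_i\rangle=\pm1$, $i\in[N]$, have the same norm. It then adds $2^{N-1}$ of these solutions and pairs the terms in $N-1$ ways, to prove that the sum is a non-zero multiple of one normal and is orthogonal to the others. The proof above uses neither the lemma nor the summation, and it applies norm retrieval to a single pair of vectors. What it shares with earlier work is its starting point $t=1$: vectors making equal angles with all the normals appear in both \cite[Lemma 3.7]{Ca} and \cite{TH}.
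\end{remark}

\section{Norm retrieval by subspaces}

In this section, we show that the argument needs neither real scalars nor codimension one. Given subspaces $\{W_i\}_{i=1}^M$ with orthogonal projections $\{P_i\}_{i=1}^M$, we write $Q_i=I-P_i$.

\begin{lemma}\label{dual}
Suppose that $\{W_i\}_{i=1}^M$ does norm retrieval in $\mathcal{H}^N$. Then any vectors $\{\psi_j\}_{j=1}^M$ with $\|Q_i\psi_j\|=\delta_{ij}$ for all $i,j\in[M]$ are pairwise orthogonal.
\end{lemma}

\begin{proof}
If not, then after reordering and multiplying $\psi_1$ by a unimodular scalar, $\langle\psi_1,\psi_2\rangle$ is real and negative. Define $x$ and $y$ as in the proof of Theorem \ref{main}. The vectors $Q_ix$ and $Q_iy$ are multiples of the unit vector $Q_i\psi_i$ by reciprocal positive numbers, so
\[
\re\langle P_ix,P_iy\rangle=\re\langle x,y\rangle-1 \quad\text{for all } i\in[M].
\]
As before, this is non-negative at $t=1$ and tends to $-\infty$. At a value of $t$ where it vanishes, \eqref{fail} holds, a contradiction.
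\end{proof}

In \cite[Theorem 5.5]{BCC}, it is shown that subspaces whose dimensions add up to $N$ do norm retrieval exactly when they are pairwise orthogonal. Lemma \ref{dual} yields a counterpart for orthogonal complements. We call subspaces \emph{linearly independent} if their sum is direct.

\begin{theorem}\label{sub}
Let $M\geq2$, and let $\{W_i\}_{i=1}^M$ be proper subspaces of $\mathcal{H}^N$ whose orthogonal complements are linearly independent. Then $\{W_i\}_{i=1}^M$ does norm retrieval if and only if these complements are pairwise orthogonal and span $\mathcal{H}^N$.
\end{theorem}

\begin{proof}
If the complements are pairwise orthogonal and span $\mathcal{H}^N$, then $\sum_{i=1}^M\|P_ix\|^2=(M-1)\|x\|^2$ for all $x$, which gives norm retrieval.

Conversely, assume norm retrieval and let $U_i=\bigcap_{j\neq i}W_j$. The map
\[
T:\mathcal{H}^N\to W_1^\perp\times\cdots\times W_M^\perp,
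\qquad Tx=(Q_1x,\ldots,Q_Mx),
\]
is onto, since its adjoint $(v_1,\ldots,v_M)\mapsto\sum_i v_i$ is injective. Hence $Q_i(U_i)=W_i^\perp\neq\{0\}$. The set $S_i=\{\psi\in U_i:\|Q_i\psi\|=1\}$ is therefore non-empty. It spans $U_i$, because its multiples include every vector of $U_i$ outside the proper subspace $U_i\cap W_i$. Lemma \ref{dual} applies to every choice of vectors $\psi_i\in S_i$, so the subspaces $U_i$ are pairwise orthogonal.

In particular, $\ker T=U_1\cap U_2=\{0\}$, so $T$ is invertible. It follows that $\dim U_i=\dim W_i^\perp$ and that $\mathcal{H}^N$ is the orthogonal sum of the $U_i$. Since $W_i^\perp$ is orthogonal to $U_j$ for every $j\neq i$, it is contained in $U_i$, and so $W_i^\perp=U_i$.
\end{proof}

Our first corollary contains both Theorem \ref{main} and \cite[Proposition 3.8]{Ca}, together with their complex versions.

\begin{corollary}
Let $\{\varphi_i\}_{i=1}^M$ be linearly independent unit vectors in $\mathcal{H}^N$. If $\{\varphi_i^\perp\}_{i=1}^M$ does norm retrieval, then $M=N$ and the vectors are orthonormal.
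\end{corollary}

\begin{proof}
A single hyperplane does not distinguish its normal from $0$. Thus $M\geq2$, and Theorem \ref{sub} applies.
\end{proof}

The real case of the second corollary is \cite[Theorem 3.14]{TH}.

\begin{corollary}
Proper subspaces $W_1,W_2$ of $\mathcal{H}^N$ do norm retrieval exactly when $W_2=W_1^\perp$.
\end{corollary}

\begin{proof}
A vector in $W_1^\perp\cap W_2^\perp$ has the same projections as $0$. So either condition forces $W_1^\perp\cap W_2^\perp=\{0\}$, and Theorem \ref{sub} applies.
\end{proof}

We finish with non-density. It is asserted in \cite[Theorem 3.20]{TH}, on the basis of the corresponding statement for frames \cite[Theorem 16]{A}, that failure of norm retrieval in $\mathbb{R}^N$ persists under small perturbations whenever $\sum_i\dim W_i<2N-1$. This is not true in that generality.

\begin{example}
For $s\geq0$, consider the four lines in $\mathbb{R}^3$ spanned by the frame vectors
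\[
e_1,\quad e_1+e_2,\quad e_1+(1+s)e_2,\quad e_3.
\]
At $s=0$ they fail norm retrieval, since $(1,0,0)$ and $(1,-2,0)$ have the same projection norms. For $s>0$, the projection norms of $(a,b,c)$ determine $a^2$, $2ab+b^2$, $2ab+(1+s)b^2$, and $c^2$, and hence also $b^2$. So the lines do norm retrieval for every $s>0$.
\end{example}

The non-density statement announced in \cite{TH} is nevertheless true for proper subspaces, since it requires only one family for which failure persists. We combine the block construction of \cite[Proposition 3.11]{Ca} with the idea, taken from \cite{A}, of perturbing two normal vectors.

\begin{proposition}
Let $d_1,\ldots,d_M\in[N-1]$ satisfy $D:=\sum_{i=1}^M d_i<2N-1$. There are orthogonal projections $P_i$ of rank $d_i$ on $\mathbb{R}^N$ such that every family of orthogonal projections $\{R_i\}_{i=1}^M$ sufficiently close to $\{P_i\}_{i=1}^M$ fails norm retrieval.
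\end{proposition}

\begin{proof}
Cut the first $D$ terms of the list $e_1,\ldots,e_{N-1},e_1,\ldots,e_{N-1}$ into consecutive blocks of lengths $d_1,\ldots,d_M$. Each block is orthonormal. Let $P_i$ be the orthogonal projection onto the span of the $i$th block.

If $R_i$ is close to $P_i$, it also has rank $d_i$, because the rank of a projection is its trace. The Gram--Schmidt process is continuous on independent lists. So applying $R_i$ to the $i$th block and orthonormalizing gives an orthonormal basis for the range of $R_i$ that is close to this block. List these bases in order as $u_1,\ldots,u_D$.

Each of the lists $\{u_k\}_{k<N}$ and $\{u_k\}_{k\geq N}$ (the second may be empty) is close to an orthonormal list in $e_N^\perp$. Hence the projections $x$ and $y$ of $e_N$ onto their respective orthogonal complements are close to $e_N$, and $\langle x,y\rangle\neq0$. Every $u_k$ is orthogonal to $x$ or to $y$, so $\langle R_ix,R_iy\rangle=0$ for all $i$. Thus \eqref{fail} holds for $\{R_i\}_{i=1}^M$.
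\end{proof}

\end{document}
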